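# How Many Dose Levels Does a Sequentially Randomized Trial Need? Regret Models with Unknown Links

Claude

*Autonomous unpublished manuscript*

**Summary.** Murphy (2003) writes the regret of a dose as a known function, the link, of its deviation from the optimal dose. We determine what is lost when each of $K\ge2$ intervals has its own unknown link and the trial offers only $m\ge3$ dose levels per interval. The links are strongly convex with smoothness $s\ge2$. The optimal doses are linear in a scalar status and range over at least the width of the dose menu, and the status densities are bounded above and below. For the best fixed levels, the minimax loss in mean response from $n$ subjects has order $n^{-\kappa}$, where

$$\kappa=(s-1)\min\Big\{\frac{\gamma^K}{s},\ \frac{2}{2s+1}\Big\},\qquad \gamma=\frac{s}{s+1/(m-2)}.$$

The exponent therefore decays geometrically in $K$. The usual nonparametric rate requires at least $2K+3$ fixed levels, and this number suffices when $K\le2s$. Letting the levels depend on $n$ gains at most one interval. If the status densities are also Hölder of order $\tau<1/2$, the decay disappears exactly when $(m-2)\tau\ge1$.

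**Key words:** Dynamic treatment regimes, dose finding, minimax lower bounds, error propagation, Diophantine approximation

## 1) Introduction

A dosing regime converts a patient's status into a dose at each of several visits. The best dose is a real number, but a trial can seldom offer more than a handful of levels. A model must carry information from the levels that were tried to those that were not.

The regret model of Murphy (2003) does this economically. The loss from giving dose $a$ when $d$ is optimal is a multiple of $f(a-d)$ for a known link $f$, while the evolution of the status and its main effects are left unspecified. In her simulations, amounts of treatment are randomized among three or four integers, and real valued rules for ten intervals are recovered. The same simulations show sensitivity to the choice of link. Murphy notes that links may differ between intervals, and proposes that they eventually be estimated. She also asks what follows from having only a few treatment values.

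This paper answers these questions together. We find the exact minimax rate when every interval has an unknown smooth link and a finite menu of doses. The main finding is a lower bound. A small error in the last link can conceal a larger error in the preceding link, which can conceal a still larger one before it. Each interval thus costs a fixed fraction of the *exponent* of $n$. Unless the status densities are smooth, no single number of dose levels is adequate for all horizons. The bound holds for response-adaptive trials, and it holds even if the status densities and all the optimal rules after the first are disclosed to the analyst.

Parametric regret and blip models have been developed by Robins (2004) and, for doses, by Schulz and Moodie (2021). Chen, Zeng and Kosorok (2016) estimate flexible dose rules for one decision when the dose is continuously distributed. Manski (2023) studies one decision with few trial doses, where monotonicity gives partial identification. Lower bounds in reinforcement learning, such as that of Weisz, Amortila and Szepesvári (2021), show that the sample size for a fixed accuracy can be exponential in the horizon. Here the horizon is fixed, every sequence of menu doses is well sampled, and it is the rate of convergence that deteriorates.

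The closest mathematics is in boxcar deconvolution. The contrast between two doses is an integral of $f'$ over a window, so recovering a single link resembles deconvolution with several boxcar kernels. Johnstone and Raimondo (2004) connected the case of one kernel with Diophantine approximation. De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011) used badly approximable widths for several kernels. We borrow that idea, together with Fourier inversion by least squares. Those papers concern one inversion with independent noise. Our subject is a chain of inversions, each contaminated by the errors of the others. The new ingredients are a construction in which the contaminations cancel exactly, and an estimator showing that nothing worse can happen.

Section 2 gives the model and section 3 the rates. Section 4 describes the construction and section 5 the estimator. Proofs are in the appendix.

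## 2) The Regret Model and the Trial

A subject's record is $S_1,A_1,\dots,S_K,A_K,Y$, with statuses $S_j\in[0,1]$, real doses $A_j$ and response $Y$. A bar denotes a history. Under doses $\bar a_K$, the status $S_j$ has conditional density $g_j(\cdot\mid\bar x_{j-1},\bar a_{j-1})$. The conditional mean of the potential response has Murphy's form,

$$E[Y(\bar a_K)\mid\bar S_K=\bar x_K]=\mu_0+\sum_{j=1}^K\phi_j(\bar x_j,\bar a_{j-1})-\sum_{j=1}^K\mu_j(x_j,a_j).\tag{1}$$

Each $\phi_j$ has mean zero under $g_j$, and the regrets are

$$\mu_j(x,a)=f_j(a-\theta_j-\beta_jx).$$

Constant scale factors are absorbed into the links $f_j$.

Let $\|\psi\|_{C^s}$ be the largest of the supremum norms of the derivatives of orders $0,\dots,\lfloor s\rfloor$ and, for noninteger $s$, the Hölder constant of order $s-\lfloor s\rfloor$ of the last of them. Fix known constants $s\ge2$, $0\le\tau<1/2$ and $B\ge4$. The model consists of all distributions satisfying (1) and the following conditions.

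- **(A1)** $f_j$ has $\lfloor s\rfloor$ continuous derivatives, $f_j(0)=f_j'(0)=0$, $f_j''\ge1/B$ and $\|f_j''\|_{C^{s-2}}\le B$.
- **(A2)** $1\le\beta_j\le B$ and $-\beta_j\le\theta_j\le1$.
- **(A3)** $1/B\le g_j\le B$ and $|g_j(x\mid\cdot)-g_j(y\mid\cdot)|\le B|x-y|^\tau$.
- **(A4)** $|\mu_0|\le B$ and $|\phi_j|\le B$. The residual $Z$ of the response from (1) satisfies $E[e^{|Z|}\mid\bar S_K]\le B$.

When $\tau=0$, no smoothness is asked of the status densities. This case is closest to Murphy's treatment of them as unrestricted nuisance parameters.

The optimal rules are $d_j^*(x)=\theta_j+\beta_jx$, and their mean response is $\mu_0$. By (1), a regime $d$, which may use the whole history, falls short of $\mu_0$ by

$$L(d)=E_d\sum_{j=1}^K f_j(A_j-\theta_j-\beta_jS_j).\tag{2}$$

A *menu* is a set of $m$ doses in $[0,1]$ that contains $0$ and $1$. Thus (A2) says that the range of optimal doses meets the span of the menu and is at least as long. A trial treats $n$ independent subjects in turn and chooses $A_j$ from a menu $D_j$. The randomization may depend on the subject's history and on the records of earlier subjects. The estimated regime $\hat d$ may use any real doses. For given menus, the minimax risk is

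$$R_n=\inf_{\text{randomization},\ \hat d}\ \sup_{\text{model}}\ E\,L(\hat d).$$

## 3) Minimax Rates

Put $q=m-2$ and define

$$\gamma=\min\Big\{1,\frac{s+\tau}{s+1/q}\Big\},\qquad \kappa^*=\frac{2(s-1)}{2s+1},\qquad \kappa=\min\Big\{\kappa^*,\ \frac{(s-1)\gamma^{K-1}}{s+1/q}\Big\}.$$

We call $n^{-\kappa^*}$ the *benchmark*. It is the familiar squared error rate for locating the extremum of a regression function from a design with a density (see Müller, 1989). The *ladder* is the menu

$$\{2^{l/(m-1)}-1:\ l=0,\dots,m-1\}.$$

After a change of origin, this is a geometric series running from a base dose to twice that dose.

**Theorem 1:** Assume (A1)–(A4), $K\ge2$ and $m\ge3$.

(a) For any $m$-level menus $D_1,\dots,D_K$ that do not depend on $n$, $\limsup_n n^\kappa R_n>0$.

(b) If every menu is the ladder, then $cn^{-\kappa}\le R_n\le Cn^{-\kappa}$ for all $n$. The upper bound is attained with equal randomization probabilities.

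Here and below, $c$ and $C$ are positive constants that depend only on $K,m,s,\tau$ and $B$.

**Corollary 1:** Let $\tau=0$ and $K\ge2$. The least $m$ for which some fixed menus give $R_n=O(n^{-\kappa^*})$ is

$$m^*=2+\left\lceil\frac{1}{s\{(1+1/(2s))^{1/K}-1\}}\right\rceil .$$

It satisfies $2K+3\le m^*\le2K+2+\lceil K/(2s)\rceil$.

Table 1 shows the size of the effect.

*Table 1. The exponent $\kappa$ for $s=2$ and $\tau=0$. The benchmark exponent is 0.400.*

| Levels $m$ | $K=2$ | $K=3$ | $K=5$ | $K=10$ |
|---|---|---|---|---|
| 4 | 0.320 | 0.256 | 0.164 | 0.054 |
| 5 | 0.367 | 0.315 | 0.231 | 0.107 |
| 7 | 0.400 | 0.376 | 0.310 | 0.193 |
| 9 | 0.400 | 0.400 | 0.354 | 0.251 |
| 13 | 0.400 | 0.400 | 0.400 | 0.321 |

A designer who knows $n$ could tailor the menus to it, for instance by placing two doses close together. This helps only a little. Set

$$\kappa^\circ=\min\{\kappa^*,\ (s-1)\gamma^{K-1}/s\}.$$

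**Theorem 2:** Assume (A1)–(A4), $K\ge2$ and $m\ge3$.

(a) For every $n$ and all $m$-level menus, $R_n\ge cn^{-\kappa^\circ}$.

(b) If $\tau=0$ and $m\ge5$, there are menus depending on $n$ for which $R_n\le Cn^{-\kappa^\circ}$.

When $\tau=0$, the exponent $\kappa^\circ$ is $\kappa$ with $K$ replaced by $K-1$. The two theorems also locate the smoothness at which the horizon stops affecting the rate.

**Corollary 2:** Fix $m\ge3$ and $0\le\tau<1/2$. If $(m-2)\tau\ge1$, the ladder attains the benchmark for every $K\ge2$. If $(m-2)\tau<1$, the best attainable exponent tends to zero geometrically in $K$, even when the menus may depend on $n$.

## 4) Two Distributions That a Trial Cannot Separate

Choose status densities $g_j$ and small functions $\psi_j$ of period one. We define two distributions that share these densities and have standard normal residuals.

Under $P_0$, let $f_j(u)=u^2$, $\beta_j=1$ and $\theta_j=\mu_0=\phi_j=0$. Under $P_1$, let $\beta_j=1$, let $\theta_j$ minimize $F_j(v)=v^2+\psi_j(v)$, and set

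$$f_j(u)=F_j(u+\theta_j)-F_j(\theta_j),\qquad \phi_j=\psi_j(-x_j)-\zeta_j,\qquad \mu_0=-\sum_jF_j(\theta_j).$$

Here $\zeta_j=\int\psi_j(-y)g_j(y\mid\bar x_{j-1},\bar a_{j-1})\,dy$. The mean (1) under $P_0$ exceeds that under $P_1$ by

$$\sum_{j=1}^K\{\Delta_j(x_j,a_j)+\zeta_j\},\qquad \Delta_j(x,a)=\psi_j(a-x)-\psi_j(-x).\tag{3}$$

For a menu $D$, write

$$\delta(k)=\max_{a\in D}\operatorname{dist}(ka,\mathbb Z).$$

If $\delta(k)$ is small, a wave of frequency $k$ takes nearly the same value at all doses on the menu. It then looks almost like a main effect of the status, and $\Delta_j$ is much smaller than $\psi_j$.

The remainder $\Delta_j$ can be hidden in the next interval. Take

$$\psi_1(v)=\lambda_1\sin2\pi k_1v,\qquad \psi_j(v)=\lambda_j\cos2\pi k_jv\quad(j\ge2).\tag{4}$$

Let $g_1=1$, and for $a_j\in D_j$ let

$$g_{j+1}(y\mid\bar x_j,\bar a_j)=1-\frac{2\Delta_j(x_j,a_j)}{\lambda_{j+1}}\cos2\pi k_{j+1}y.\tag{5}$$

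For doses off the menu put $g_{j+1}=1$; any other extension obeying (A3) would serve.

In the trial we now have $\zeta_1=0$ and $\zeta_{j+1}=-\Delta_j$, so (3) collapses to the single term $\Delta_K$. The amplitudes $\lambda_j$ can grow by a power of $n$ at each step backward, while the data see only a remainder of the smallest wave. The cosines leave $\theta_2,\dots,\theta_K$ at zero. Only the first optimal rule moves.

## 5) Estimation

The estimator works backward, adding estimated later regrets to the response as in Murphy (2003) and Robins (2004). Drop the index $j$ and put $F(v)=f(v-\theta)$. For nonzero $a\in D$, define

$$G_a(v)=F(v+a)-F(v),\qquad \Gamma_a(x)=\mu(x,a)-\mu(x,0)=G_a(-\beta x).$$

Each interval has four steps.

1. Estimate the contrasts $\Gamma_a$ by local averages of the adjusted response.
2. Estimate $\beta$ from an identity that relates the contrasts among three doses.
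3. Recover $F$, up to a constant, by truncated Fourier inversion. Pass the result to the earlier intervals.
4. Estimate $F'$ with a separately chosen truncation, and locate its zero $\theta$.

Earlier intervals feel the error of step 3 only through its averages against status densities. We therefore track those averages, for which an error of order $\varepsilon$ in the contrasts becomes an error of order $\varepsilon^\gamma$. Step 4 faces both sampling noise and inherited bias. The first is governed by the $L^2$ norm of the weights and the second by their $L^1$ norm, so both norms must be controlled at once.

**Further Comments:**

(1) The ladder need not be exact. The upper bound uses its arithmetic only at frequencies $O(n^{1/(2s)})$, and it survives rounding the interior doses by $o(n^{-1/s})$.

(2) The pair in section 4 has Markov statuses, and its two members share their status densities, slopes and later optimal rules. Disclosing these to the analyst would leave the lower bounds intact.

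**Discussion:**

Leaving the links unspecified, leaving the status densities unspecified and using few dose levels are each attractive. In this model, combining all three costs a fraction of the exponent at every interval. Corollary 2 gives the rate of exchange between smoothness of the densities and the number of levels.

The results have limits. They concern rates at fixed $K$, and the estimator splits the sample too freely to be recommended in practice. The construction needs a separate link in each interval, so it does not apply to a link known to be shared, as in Murphy's simulations. For menus depending on $n$, the lower bound is shown to be sharp only when $\tau=0$ and $m\ge5$, or when the ladder already attains the benchmark. Vector statuses and adaptation to $s$ and $\tau$ are not treated.

## 6) References

Chen, G., Zeng, D. and Kosorok, M.R. (2016) Personalized dose finding using outcome weighted learning. *Journal of the American Statistical Association*, **111**, 1509–1521.

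De Canditiis, D. and Pensky, M. (2006) Simultaneous wavelet deconvolution in periodic setting. *Scandinavian Journal of Statistics*, **33**, 293–306.

Johnstone, I.M. and Raimondo, M. (2004) Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, **32**, 1781–1804.

Manski, C.F. (2023) Using limited trial evidence to credibly choose treatment dosage when efficacy and adverse effects weakly increase with dose. arXiv:2305.17206.

Müller, H.-G. (1989) Adaptive nonparametric peak estimation. *Annals of Statistics*, **17**, 1053–1069.

Murphy, S.A. (2003) Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, **65**, 331–355.

Pensky, M. and Sapatinas, T. (2011) Multichannel boxcar deconvolution with growing number of channels. *Electronic Journal of Statistics*, **5**, 53–82.

Robins, J.M. (2004) Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*, 189–326. New York: Springer.

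Schmidt, W.M. (1980) *Diophantine Approximation*. Berlin: Springer.

Schulz, J. and Moodie, E.E.M. (2021) Doubly robust estimation of optimal dosing strategies. *Journal of the American Statistical Association*, **116**, 256–268.

Weisz, G., Amortila, P. and Szepesvári, C. (2021) Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *Algorithmic Learning Theory*. arXiv:2010.01374.

Zygmund, A. (1959) *Trigonometric Series*, 2nd ed. Cambridge University Press.

## 7) Appendix

The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $K,m,s,\tau,B$ and the order of any moment involved. For a random variable, $[Z]_p=(E|Z|^p)^{1/p}$, and bounds on $[\,\cdot\,]_p$ are asserted for every $p\ge2$. The norms $\|\cdot\|_1,\|\cdot\|_2$ and the product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, summed over the components of a vector function.

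**Lemma 1:** In section 4, suppose that the $g_j$ satisfy (A3) and that $\sum_j\|\psi_j\|_{C^s}\le1$. Suppose also that (3) has mean square at most $1/n$ for every subject under every randomization. Then $R_n\ge\psi_1'(0)^2/108$.

**Proof:** We use Le Cam's two point method. We have $1\le F_j''\le3$, $|\theta_j|\le1/2$, $|\phi_j|\le2$ and $|\mu_0|\le1$, so both distributions belong to the model. Moreover $|\theta_1|\ge|\psi_1'(0)|/3$.

Only the conditional law of the response differs between $P_0$ and $P_1$. By the chain rule, the Kullback–Leibler divergence between the two laws of the whole trial is at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

For any regime put $u=A_1-S_1$. The first terms of (2) under the two distributions have sum at least $u^2+(u-\theta_1)^2/2\ge\theta_1^2/3$. The two risks therefore sum to at least $\theta_1^2/6$, and the larger is at least $\theta_1^2/12$. ∎

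**Lemma 2:** (a) For any menu and real $N\ge1$, some integer $1\le k\le N$ has $\delta(k)\le2N^{-1/q}$. Infinitely many $k$ have $\delta(k)\le2k^{-1/q}$.

(b) For the ladder, $\delta(k)\gtrsim k^{-1/q}$ for all $k\ge1$. For integers $N\ge2$, the sum $W_N=\sum_{k=1}^{2N}\delta(k)^{-2}$ is $O(N)$ if $q\ge3$, and $O(N^{2/q}\log N)$ if $q\le2$.

**Proof:** The bounds on $\delta$ are the classical arguments of Dirichlet and Perron (Schmidt, 1980, ch. II). Let $\alpha\in\mathbb R^q$ list the interior doses.

(a) Put $Q=\lfloor N^{1/q}\rfloor$ and cut the torus $\mathbb R^q/\mathbb Z^q$ into $Q^q$ equal cubes. Two of the points $0,\alpha,\dots,Q^q\alpha$ share a cube, and their difference gives $k$. If $\delta$ never vanishes, these $k$ are unbounded as $N$ grows. Otherwise use the multiples of a zero of $\delta$.

(b) Let $\xi=2^{1/(q+1)}$, and let $p_l$ be the integer nearest $k\xi^l$ for $0\le l\le q$. The positive algebraic integer $\sum_lp_l\xi^{q-l}$ has norm

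$$\prod_{\omega^{q+1}=1}\ \sum_{l=0}^qp_l(\omega\xi)^{q-l},$$

which is a nonzero integer. The factor with $\omega=1$ is $O(k)$. Each other factor is $O(\delta(k))$, because $\sum_l\omega^{q-l}=0$. Hence $k\delta(k)^q\gtrsim1$.

It follows that the points $k\alpha$, $0\le k\le2N$, are separated by $cN^{-1/q}$ on the torus. Comparing volumes, the $l$th smallest of $\delta(1),\dots,\delta(2N)$ is at least $c(l/N)^{1/q}$. Thus $W_N\lesssim N^{2/q}\sum_{l\le2N}l^{-2/q}$. ∎

Let $\mathcal H$ be the set of measurable $h$ on $[0,1]$ with $|h|\le1$ and $|h(x)-h(y)|\le|x-y|^\tau$. Call an operator *elementary* if it is a sum of boundedly many translations, each multiplied by a bounded function. Such an operator and its adjoint are bounded on $L^1$ and $L^2$.

**Lemma 3:** Use the ladder, and let $\tau<1/q$, $b\in[1,B]$ and $N\ge2$ an integer. There are an elementary operator $T$, a linear operator $J$ and weights $w_t$, $t\in[-b,1]$, all acting on vector functions on $[-b,0]$ and not depending on $F$, with the following properties. Here $F$ and $G$ are as in section 5.

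(a) For $t\in[-b,1]$, the functional $H\mapsto(JH)(t)$ has $L^2$ norm $O(N^{1/2+1/q})$. Also $|JG|\lesssim1$.

(b) For $h\in\mathcal H$ and $a\in D$, the functional

$$H\mapsto\int_0^1h(x)\,(TH+JH)(a-bx)\,dx$$

has $L^2$ norm $O(N^{1/q-\tau})$. Its value at $G$ is $\int h(x)\{F(a-bx)-c_F\}\,dx+O(N^{-s-\tau})$, where $c_F$ depends only on $F$.

(c) $\langle w_t,G\rangle=F'(t)+O(N^{1-s})$, with $\|w_t\|_2\lesssim NW_N^{1/2}$ and $\|w_t\|_1\lesssim N^{1+1/q}$.

**Proof:** *Reduction to a periodic function.* Fix a smooth $\chi$, supported in $(-1,1)$, whose integer translates sum to one. Put $\psi(v)=\sum_{l\in\mathbb Z}\chi(v+l)F(v+l)$. This function has period one and bounded $C^s$ norm. Let $c_F$ be its mean.

For $v\in[-b,1]$,

$$F(v)-\psi(v)=\sum_l\chi(v+l)\{F(v)-F(v+l)\}.$$

Each difference that occurs telescopes into at most $B+1$ values of $\pm G_1$ at points of $[-b,0]$. This defines an elementary $T$ with $TG=F-\psi$. For an interior dose $a$ and $v\in[-1,0]$, define the elementary operator $U$ by

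$$(UH)_a(v)=H_a(v)-(TH)(v+a)+(TH)(v).$$

Then $(UG)_a(v)=\psi(v+a)-\psi(v)$. We extend $UH$ periodically.

*Inversion.* Write $e(x)=\exp(2\pi ix)$. Let $V_N$ be the de la Vallée Poussin kernel. Its Fourier coefficients $\nu_k\in[0,1]$ equal one for $|k|\le N$ and zero for $|k|\ge2N$. We use the standard bounds (Zygmund, 1959, ch. III)

$$\|V_N\|_1\le3,\qquad \|V_N'\|_1\lesssim N,\qquad \|V_N*\psi-\psi\|_\infty\lesssim N^{-s}\|\psi\|_{C^s}.$$

For nonzero $z$ in the torus, with coordinates indexed by the interior doses, put

$$M_a(z)=\frac{e(-z_a)-1}{\sum_{a'}|e(z_{a'})-1|^2}.$$

Then $|M_a(k\alpha)|\lesssim1/\delta(k)$. Define

$$(JH)(t)=\sum_{k\ne0}\nu_k\,e(kt)\sum_aM_a(k\alpha)\int_{-1}^0(UH)_a(v)e(-kv)\,dv.$$

The $k$th Fourier coefficient of $(UG)_a$ is $e(ka)-1$ times that of $\psi$. Therefore

$$JG=V_N*\psi-c_F,\qquad TG+JG=F-c_F+(V_N*\psi-\psi).\tag{6}$$

Part (a) follows from (6), Parseval's identity and $W_N\lesssim N^{1+2/q}$.

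*Part (b).* Let $\tilde h(v)=h((a-v)/b)/b$ on $[a-b,a]$, and zero elsewhere. For $|t|\le1$,

$$\|\tilde h(\cdot+t)-\tilde h\|_2\lesssim|t|^\tau+|t|^{1/2}\lesssim|t|^\tau.$$

The same holds for the periodization of $\tilde h$, whose Fourier coefficients we call $h_k$. Taking $t=1/(4Q)$ gives $\sum_{Q\le|k|<2Q}|h_k|^2\lesssim Q^{-2\tau}$ for $Q\ge1$. Summing over dyadic $Q$, the squared norm of the functional is at most a constant times

$$1+\sum_{0<|k|<2N}|h_k|^2|k|^{2/q}\lesssim N^{2/q-2\tau}.$$

Also $\sum_{|k|>N}|h_k|^2\lesssim N^{-2\tau}$; for $\tau=0$ this follows from Parseval's identity. The last term of (6) contains only frequencies $|k|>N$ and has norm $O(N^{-s})$. The Cauchy–Schwarz inequality gives the stated bias.

*Part (c).* Choose a bounded kernel $\rho$ on $[0,1]$, or on $[-1,0]$, with $\int u^l\rho(u)\,du=I\{l=1\}$ for $0\le l\le\lfloor s\rfloor$. Use the side on which the weight

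$$v\mapsto N^2\rho(N(v-t))\tag{7}$$

is supported in $[-b,1]$. By Taylor's theorem, applying (7) to $TG=F-\psi$ gives $F'(t)-\psi'(t)+O(N^{1-s})$. The weight has $L^1$ norm $O(N)$ and $L^2$ norm $O(N^{3/2})$, and $N^{3/2}\lesssim NW_N^{1/2}$.

Add to this $(JG)'(t)=(V_N*\psi')(t)=\psi'(t)+O(N^{1-s})$. This term is the sum over $a$ of the periodic convolutions of $(UG)_a$ with

$$u_a(v)=\sum_{k\ne0}2\pi ik\,\nu_kM_a(k\alpha)e(kv).$$

Parseval's identity gives $\|u_a\|_2\lesssim NW_N^{1/2}$. It remains to bound $\|u_a\|_1$.

Take a smooth dyadic partition of unity $\eta_0,\eta_1,\dots$ on the punctured torus. Thus $\eta_l$ is supported at distance of order $2^{-l}$ from the origin, and its derivatives of order $r$ are $O(2^{lr})$. On that support, the derivatives of $M_a$ of order $r$ are $O(2^{l(1+r)})$. Integrating by parts up to $q+1$ times, the Fourier coefficient of $\eta_lM_a$ at $y\in\mathbb Z^q$ is

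$$O\big(2^{l(1-q)}(1+2^{-l}|y|)^{-q-1}\big).$$

These coefficients have absolute sum $O(2^l)$.

By Lemma 2, only pieces with $2^l\lesssim N^{1/q}$ can be nonzero at the points $k\alpha$, $0<|k|<2N$. For these $k$ we can therefore write $M_a(k\alpha)=\sum_yc_y\,e(k\,y\cdot\alpha)$ with $\sum_y|c_y|\lesssim N^{1/q}$. Hence

$$u_a(v)=\sum_yc_yV_N'(v+y\cdot\alpha),\qquad \|u_a\|_1\lesssim N^{1+1/q}.$$

Applying the adjoints of $T$ and $U$ to these weights yields $w_t$. ∎

**Lemma 4:** Let $t^*\in[t_0,t_1]$, and suppose $\Phi(t)(t-t^*)\ge c(t-t^*)^2$ on this interval. Let $\hat\Phi$ be jointly measurable with $[\hat\Phi(t)-\Phi(t)]_{2p}\le\sigma$ for all $t$. Then

$$\hat t=t_0+\operatorname{Leb}\{t\in[t_0,t_1]:\hat\Phi(t)<0\}$$

satisfies $[\hat t-t^*]_p\lesssim\sigma$.

**Proof:** Let $\mathcal B$ be the set where $|\hat\Phi(t)-\Phi(t)|\ge c|t-t^*|$. Outside it, $\hat\Phi$ has the sign of $t-t^*$. Hence

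$$|\hat t-t^*|^p\le\operatorname{Leb}(\mathcal B)^p\lesssim\int_{\mathcal B}|t-t^*|^{p-1}dt.$$

By Markov's inequality, the last integral has expectation at most $2\int_0^\infty z^{p-1}\min\{1,(\sigma/cz)^{2p}\}\,dz\lesssim\sigma^p$. ∎

For the next two lemmas the doses are randomized with equal probabilities, and $n^{-1/2}\le\varepsilon\le1$.

A regret estimate $\hat\mu_j$ is *$\varepsilon$-accurate* if $[\hat\mu_j(x,a)]_p\lesssim1$ and, for some nonrandom constant $c_j$,

$$\Big[\int h(x)\{\hat\mu_j(x,a)-\mu_j(x,a)+c_j\}\,dx\Big]_p\lesssim\varepsilon,$$

uniformly in $x\in[0,1]$, $a\in D_j$ and nonrandom $h\in\mathcal H$.

A contrast estimate $\hat\Gamma$ is *$\varepsilon$-accurate* if $[\hat\Gamma_a(x)]_p\lesssim1$ uniformly and, for every nonrandom $w$,

$$[\langle w,\hat\Gamma-\Gamma\rangle]_p\lesssim n^{-1/2}\|w\|_2+\varepsilon\|w\|_1.\tag{8}$$

**Lemma 5:** For any menus, $\varepsilon$-accurate regret estimates for all $l>j$, together with a fresh batch of between $cn$ and $n$ subjects, yield an $\varepsilon$-accurate contrast estimate for interval $j$.

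**Proof:** For each subject in the batch form

$$Z=m\big(I\{A_j=0\}-I\{A_j=a\}\big)\Big(Y+\sum_{l>j}\hat\mu_l(S_l,A_l)\Big).$$

Suppose first that each $\hat\mu_l$ were replaced by $\mu_l-c_l$. The later regrets in (1) would cancel, and the later $\phi_l$ would average to zero. Terms determined before $A_j$ would be removed by the first factor. The mean of $Z$ given $S_j=x$ would then be $\Gamma_a(x)$.

With the actual estimates held fixed, this mean is $\Gamma_a(x)+r(x)$. Here $r(x)$ is an average over histories, with bounded weights, of finitely many terms

$$\int\{\hat\mu_l(y,a')-\mu_l(y,a')+c_l\}\,g_l(y\mid\text{history})\,dy.$$

Since $g_l/B\in\mathcal H$, Minkowski's inequality gives $[r(x)]_p\lesssim\varepsilon$ for every $x$.

Cut $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins. The density of $S_j$ is at least $1/B$. By Chernoff's bound, every bin holds at least $c\sqrt n$ subjects, except with probability $O(\sqrt n\,e^{-c\sqrt n})$. On the exceptional event put $\hat\Gamma=0$, which contributes $O(n^{-1/2}\|w\|_1)$ to (8). Otherwise let $\hat\Gamma_a$ be the average of $Z$ in each bin.

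Condition on the values $x_1,x_2,\dots$ of $S_j$ in the batch. Every $Z$ has bounded moments, which gives the pointwise bound. Write $\int w\hat\Gamma_a=\sum_u\omega_uZ_u$, where $\omega_u$ is the integral of $w$ over the bin of subject $u$ divided by its count. Then

$$\sum_u|\omega_u|\le\|w\|_1,\qquad \sum_u\omega_u^2\lesssim\|w\|_2^2/n.$$

The error has three parts. Since $\Gamma_a$ is Lipschitz, $\sum_u\omega_u\Gamma_a(x_u)$ is within $O(n^{-1/2}\|w\|_1)$ of $\int w\Gamma_a$. Next, $[\sum_u\omega_ur(x_u)]_p\lesssim\varepsilon\|w\|_1$. Finally, the variables $Z_u-\Gamma_a(x_u)-r(x_u)$ are independent and centered given the later estimates. The conditional Marcinkiewicz–Zygmund inequality, followed by Minkowski's inequality, bounds their weighted sum by $O(n^{-1/2}\|w\|_2)$. ∎

**Lemma 6:** Suppose that two independent $\varepsilon$-accurate contrast estimates are available for an interval whose menu contains a dose $a$ with $a(1-a)\gtrsim1$.

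(a) There is an estimate $b\in[1,B]$ with $[b-\beta]_p\lesssim\varepsilon$.

(b) Suppose that for each $b\in[1,B]$ and $t\in[-b,1]$ there are known weights on $[-b,0]$, measurable in $(b,t)$, with $\langle w_t,G\rangle=F'(t)+O(N^{1-s})$, $\|w_t\|_1\lesssim\Lambda_1$ and $\|w_t\|_2\lesssim\Lambda_2$, where $\Lambda_1\ge1$. Then there is an estimate with

$$[\hat\theta-\theta]_p\lesssim N^{1-s}+n^{-1/2}\Lambda_2+\varepsilon\Lambda_1.$$

(c) For the ladder with $\tau<1/q$, there is an $\varepsilon^\gamma$-accurate regret estimate.

**Proof:** (a) Put $P=\Gamma_a/a$ and $Q=(\Gamma_1-\Gamma_a)/(1-a)$. These are the averages of $F'(u-\beta x)$ over $u\in[0,a]$ and over $u\in[a,1]$, so $P',Q'\le-1/B$. For $z\in[1/B,1]$ define

$$\Phi(z)=\int_0^1\big\{P((1-a)(1-zt))-Q(1-a+zat)\big\}\,dt.$$

All arguments lie in $[0,1]$, and $\Phi'\ge1/(2B)$. At $z=1/\beta$, both terms integrate to

$$\int_0^1\!\!\int_0^1F'\big(-\beta(1-a)+(1-a)t+at'\big)\,dt\,dt',$$

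so $\Phi(1/\beta)=0$. Each $\Phi(z)$ is an integral of $\Gamma$ against bounded weights. Insert the first contrast estimate, apply (8) and Lemma 4, and let $b$ be the reciprocal of the estimated root.

(b) From the second estimate define $\hat G_a(v)=\hat\Gamma_a(-v/b)$ on $[-b,0]$. We have $\Gamma_a(-v/b)=G_a(\beta v/b)=G_a(v)+O(|b-\beta|)$. Thus, conditionally on $b$ and for weights that depend only on $b$,

$$[\langle w,\hat G-G\rangle]_p\lesssim n^{-1/2}\|w\|_2+(\varepsilon+|b-\beta|)\|w\|_1.\tag{9}$$

Apply Lemma 4 conditionally, with $\Phi=F'$ and $\hat\Phi(t)=\langle w_t,\hat G\rangle$. Take for $t^*$ the point of $[-b,1]$ nearest $\theta$. By (A2), $|t^*-\theta|\le|b-\beta|$. Averaging over $b$ proves the claim.

(c) Take $N=1+\lceil\varepsilon^{-1/(s+1/q)}\rceil$ in Lemma 3, and put

$$\hat\mu(x,a)=(T\hat G+J\hat G)(a-bx).$$

The first term combines boundedly many values of $\hat\Gamma$. So Lemma 3(a) and (9) give $[\hat\mu(x,a)]_p\lesssim1+\varepsilon N^{1/2+1/q}\lesssim1$.

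Also $F(a-bx)=\mu(x,a)+O(|b-\beta|)$. By Lemma 3(b) and (9), the error against $h\in\mathcal H$, with constant $c_F$, has order at most

$$N^{-s-\tau}+\varepsilon N^{1/q-\tau}+\varepsilon\lesssim\varepsilon^\gamma.\qquad∎$$

**Proof of Theorem 1:** *The benchmark lower bound.* In section 4 take uniform statuses, $\psi_j=0$ for $j\ge2$, and

$$\psi_1(v)=cN^{-s-1}\sum_{k=1}^N\sin2\pi kv,\qquad N=\lceil n^{1/(2s+1)}\rceil.$$

Then $\|\psi_1\|_{C^s}\lesssim c$. Under any randomization, the mean square of (3) is at most

$$\sum_{a\in D_1}\int\Delta_1(x,a)^2dx\le2mc^2N^{-2s-1}.$$

For small $c$, Lemma 1 applies. Since $\psi_1'(0)\gtrsim N^{1-s}$,

$$R_n\gtrsim n^{-\kappa^*}\quad\text{for all }n\text{ and all menus}.\tag{10}$$

If $\tau\ge1/q$, then $q\ge3$ and $\kappa=\kappa^*$, so (10) gives both lower bounds. Until the last paragraph of the proof, assume $\tau<1/q$.

*The chain.* Put $\varepsilon_{K+1}=n^{-1/2}$. For $j=K,\dots,1$ define

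$$N_j=\varepsilon_{j+1}^{-1/(s+1/q)},\qquad \varepsilon_j=\varepsilon_{j+1}^\gamma=N_j^{-s-\tau}.$$

In particular $\varepsilon_2=n^{-\gamma^{K-1}/2}$. Let $\delta_j$ be the function $\delta$ for the menu $D_j$. By Lemma 2(a), choose integers with

$$1\le k_j\le N_j,\qquad \delta_j(k_j)\le4N_j^{-1/q}.\tag{11}$$

Use (4) and (5) with $\lambda_j=\sigma_jN_j^{-s}$ and $\sigma_j=c\,400^{\,j-K}$. For small $c$ we have $\sum_j\|\psi_j\|_{C^s}\le1$. On the menu,

$$|\Delta_j|\le2\pi\lambda_j\delta_j(k_j)\le8\pi\sigma_j\varepsilon_{j+1}.\tag{12}$$

The coefficient of the cosine in (5) is therefore at most $(16\pi/400)N_{j+1}^{-\tau}$ in absolute value. Since

$$|\cos2\pi kx-\cos2\pi ky|\le2\pi(k|x-y|)^\tau,$$

formula (5) defines a density with values in $[1/2,3/2]$ and Hölder constant at most one. Thus (A3) holds.

As shown in section 4, (3) equals $\Delta_K$. By (12), $|\Delta_K|\le n^{-1/2}$ for small $c$. Lemma 1 now gives

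$$R_n\gtrsim k_1^2N_1^{-2s}.$$

Whenever $k_1\gtrsim N_1$, the right side has order

$$N_1^{2-2s}=n^{-(s-1)\gamma^{K-1}/(s+1/q)}.$$

For the ladder, (11) and Lemma 2(b) force $k_1\gtrsim N_1$ for every $n$. For an arbitrary fixed menu, infinitely many $k$ have $\delta_1(k)\le2k^{-1/q}$. For each large such $k$, choose $n$ with $k\le N_1\le2k$; then $k_1=k$ satisfies (11). With (10), this proves (a) and the lower bound in (b).

*The upper bound.* It suffices to treat large $n$, since the rule that always gives dose zero has bounded loss. Split the subjects into $3^K$ batches of size $\lfloor n/3^K\rfloor$. Apply Lemmas 5 and 6(c) backward from $j=K$. They give $\varepsilon_{j+1}$-accurate contrasts and $\varepsilon_j$-accurate regrets for interval $j$.

Independent copies are obtained by repeating the construction on disjoint batches. One contrast estimate for interval $j$ uses $1+2\sum_{l>j}3^{K-l}=3^{K-j}$ batches, so there are enough for two in every interval.

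Lemmas 3(c) and 6 then give, for any integer $N\ge2$,

$$[\hat\theta_j-\theta_j]_2+[b_j-\beta_j]_2\lesssim N^{1-s}+n^{-1/2}NW_N^{1/2}+\varepsilon_{j+1}N^{1+1/q}.\tag{13}$$

Take $N=1+\lceil n^{\kappa/(2s-2)}\rceil$. Then $N^{s+1/2}\lesssim n^{1/2}$ and $N^{s+1/q}\lesssim1/\varepsilon_2$. Because $\varepsilon_{j+1}\le\varepsilon_2$, the third term is $O(N^{1-s})$.

If $q\ge3$, the second term is also $O(N^{1-s})$, since $W_N\lesssim N$. If $q\le2$, it is at most a constant times

$$n^{-1/2}(\log N)^{1/2}N^{1+1/q}\lesssim\varepsilon_2N^{1+1/q}\lesssim N^{1-s},$$

where the first step uses $K\ge2$ and $\gamma<1$.

Put $\hat d_j(x)=\hat\theta_j+b_jx$. Since $f_j(u)\le Bu^2/2$, equation (2) gives

$$L(\hat d)\le\frac B2\sum_j\big(|\hat\theta_j-\theta_j|+|b_j-\beta_j|\big)^2,\tag{14}$$

whatever distribution of statuses $\hat d$ induces. Hence $R_n\lesssim N^{2-2s}\lesssim n^{-\kappa}$.

Finally let $\tau\ge1/q$, so that $q\ge3$. The model is contained in the model with any smaller Hölder order $\tau'$. Because $(s-1)/(s+1/q)>\kappa^*$, we can choose $\tau'<1/q$ so close to $1/q$ that its exponent equals $\kappa^*$. The upper bound already proved for $\tau'$ then applies. ∎

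**Proof of Theorem 2:** (a) If $\tau\ge1/q$, then $\kappa^\circ=\kappa^*$ and (10) suffices. Otherwise keep the chain above for $j\ge2$, but take

$$k_1=\lceil\varepsilon_2^{-1/s}\rceil,\qquad \lambda_1=\sigma_1k_1^{-s}.$$

For every menu, $|\Delta_1|\le2\lambda_1\le2\sigma_1\varepsilon_2$, so the final bound in (12) still holds. The rest of the verification is unchanged, and no constant depends on the menus. Lemma 1 gives

$$R_n\gtrsim k_1^{2-2s}\gtrsim n^{-(s-1)\gamma^{K-1}/s}.$$

Combine this with (10).

(b) Let $N=2+\lceil n^{\kappa^\circ/(2s-2)}\rceil$, so that $N^{s+1/2}\lesssim n^{1/2}$ and $N^s\lesssim1/\varepsilon_2$. Use the ladder in intervals $2,\dots,K$. Since $\tau=0$, we have $N^{s+1/q}\lesssim\varepsilon_2^{-1/\gamma}=1/\varepsilon_3$. As $q\ge3$, the right side of (13) is $O(N^{1-s})$ for every $j\ge2$.

In the first interval use any menu containing $0$, $1/N$, $1/2$ and $1$. Lemma 5 gives $\varepsilon_2$-accurate contrasts, and Lemma 6(a) applies with $a=1/2$.

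Choose a bounded $\rho_0$ on $[0,1]$, or on $[-1,0]$, such that $\rho_0*I_{[0,1]}$ has integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. This is possible because the conditions form a triangular system in the moments of $\rho_0$. For $t\in[-b,0]$, using the side that keeps the support in $[-b,0]$,

$$N^2\!\int\rho_0(N(v-t))\,G_{1/N}(v)\,dv=\int(\rho_0*I_{[0,1]})(u)\,F'(t+u/N)\,du=F'(t)+O(N^{1-s}).$$

For $t\in(0,1]$, write $F'(t)=F'(t-1)+G_1'(t-1)$. Treat the first term as above, and the second with a kernel of the form (7) supported in $[-b,0]$.

These weights have $\Lambda_1=N$ and $\Lambda_2=N^{3/2}$. Lemma 6(b) bounds the error of $\hat\theta_1$ by a constant times

$$N^{1-s}+n^{-1/2}N^{3/2}+\varepsilon_2N\lesssim N^{1-s}.$$

Now (14) completes the proof. ∎

**Proof of the Corollaries:** For $\tau=0$, Theorem 1 shows that fixed menus can attain the benchmark exactly when

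$$\Big(1+\frac1{qs}\Big)^K\le1+\frac1{2s}.$$

Two levels do no better than three, since a trial may leave a level unused. Solving for $q$ gives $m^*$.

If $q\le2K$ and $K\ge2$, the left side strictly exceeds $1+K/(qs)$, so the inequality fails. The left side is at most $e^{K/(qs)}$, and $\log(1+1/(2s))\ge2/(4s+1)$. The inequality therefore holds once $q\ge2K+K/(2s)$. This proves Corollary 1.

For Corollary 2, if $q\tau\ge1$ then $\kappa=\kappa^*$, and Theorem 1(b) applies. If $q\tau<1$ then $\gamma<1$. The best exponent lies between $\kappa$ and $\kappa^\circ$, and both are constant multiples of $\gamma^K$ for large $K$. ∎
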